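# Multiple testing Normal means without joint Normality: the admissible number of factors, and the sparsest estimable proportion under a common correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ strongly dependent Normal statistics with unit variances. Each pair is bivariate Normal, and the joint law is otherwise arbitrary.

First, let the correlation matrix be a positive semidefinite matrix of rank $k$ plus a weakly dependent remainder. We show that the principal factor approximation to the false discovery proportion remains valid when $\ln k=o(\ln m)$ and a non-vanishing fraction of hypotheses is rejected. With $m^{c}$ factors, for any $c>0$, factor-adjusted testing can have a false discovery rate tending to one.

Second, let the correlations equal a known $\rho\in(0,1)$ up to a weakly dependent remainder, and let the nonzero means have magnitude at least a known $u>0$. A proportion of nonzero means of order $(\ln m)^{-\vartheta}$ can be estimated uniformly consistently if
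$$0<\vartheta<\vartheta^{*}=\frac{(1+\rho)u^{2}}{16\rho(1-\rho)}.$$
If $\vartheta>\vartheta^{*}$, it can be neither estimated nor detected uniformly consistently. Under joint Normality, polynomially small proportions are estimable in the same setting.

## 1 Introduction

Suppose that many dependent Normal statistics are used to test their means simultaneously. An adaptive multiple testing procedure (MTP) estimates the proportion of false nulls and then chooses a rejection threshold. Its false discovery proportion (FDP) should be close to its false discovery rate (FDR); see Storey et al. (2004). For independent statistics, consistent proportion estimators were given by Meinshausen and Rice (2006), Cai et al. (2007) and Jin (2008).

Chen (2014) and Chen and Doerge (2020) showed that much of this theory needs only that each *pair* of statistics be bivariate Normal. They assume weak dependence, meaning that the average absolute correlation is $O(m^{-\delta})$. For a point null, Chen (2014) then consistently estimates proportions as small as $m^{-c}$ for any $c<\delta/2$. Pairs suffice there because they determine the variance of an average, and that variance vanishes.

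Under strong dependence the variance does not vanish, and one conditions on latent factors instead. This is the route of Friguet et al. (2009), Delattre and Roquain (2011), Fan et al. (2012) and Azriel and Schwartzman (2015). It uses the independence of factors and residuals, which comes from joint Normality or from a postulated factor model. Joint Normality is also the setting for the sparsity ranges of Jeng (2021) and the detection rates of Kotekal and Gao (2021).

The closest result that assumes only pairwise Normality is due to Zheng and Zhou (2026). Settling a conjecture of Newman (2026), they used the uncertainty principle of Hardy (1933) to prove that an infinite exchangeable sequence with a bivariate Normal pair is jointly Normal. This leaves two questions for multiple testing. Does the factor theory hold for finitely many statistics with a general correlation matrix? And how sparse a proportion of false nulls can be estimated?

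### 1.1 Summary of main contributions

Firstly, we prove the principal factor approximation under pairwise Normality alone, for $k$ factors and a weakly dependent remainder, provided that $\ln k=o(\ln m)$. For an arbitrary correlation matrix, any prescribed accuracy is reached with a number of factors bounded in terms of that accuracy. Under an identifiability condition and some regularity conditions, the FDP of a factor-adjusted adaptive MTP then consistently estimates its FDR.

Secondly, the condition $\ln k=o(\ln m)$ cannot be weakened. With $m^{c}$ factors the approximation can fail, and the FDR of the same MTP can tend to one.

Thirdly, we find the exact exponent $\vartheta^{*}$ of the sparsest estimable proportion. This is our main result. It concerns a point null, a known common correlation, and nonzero means of magnitude at least $u$. One common factor changes the answer from a power of $m$ to a power of $\ln m$, and the loss is caused by the absence of joint Normality. An explicit estimator attains every exponent below $\vartheta^{*}$.

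### 1.2 Notations and conventions

We write $\phi_s$ for the density of $\mathcal N(0,s)$, $\phi=\phi_1$, and $\Phi$ for the standard Normal distribution function. The letters $Z,Z_1,Z_2,\dots$ denote standard Normal variables independent of everything else. For a matrix, $\|\mathbf A\|_1=\sum_{i,j}|A_{ij}|$, and $\mathbf A^{\circ n}$ is the entrywise power. For a vector, $|\cdot|$ is the Euclidean norm. We put $\iota=\sqrt{-1}$, $\operatorname{sinc}x=x^{-1}\sin x$ and $\ell=\ln\ln m$. Positive constants $C,c$ may depend on fixed parameters, but not on $m$.

### 1.3 Organization of article

Section 2 treats the factor approximation and adaptive testing. Section 3 treats proportion estimation under a common correlation. Section 4 is a discussion, and the appendix contains all proofs.

## 2 Adaptive multiple testing under strong dependence

### 2.1 Multiple testing and pairwise Normality

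Let $\mathbf z=\boldsymbol\mu+\mathbf X\in\mathbb R^m$. We assume throughout that $\mathbf X$ is *pairwise Normal*: each $X_i$ is standard Normal and each $(X_i,X_j)$ is bivariate Normal. Its correlation matrix is $\mathbf R=(\rho_{ij})$.

Let $I_{0,m}$ index the true nulls, and put $\pi_{0,m}=m^{-1}|I_{0,m}|$ and $\pi_{1,m}=1-\pi_{0,m}$. An MTP with $R_m$ rejections, of which $V_m$ are false, has $\mathrm{FDP}_m=V_m/\max\{R_m,1\}$. Its FDR is $\mathbb E[\mathrm{FDP}_m]$.

### 2.2 Principal factor approximation

Write $\mathbf R=\mathbf L+\mathbf A$, where $\mathbf L$ is positive semidefinite, has rank at most $k\ge1$, and satisfies $L_{ii}\le1$. For example, $\mathbf L$ may be the *spectral truncation* that keeps the $k$ largest eigenvalues of $\mathbf R$. Let $\mathbf P$ be the orthogonal projection onto the range of $\mathbf L$, and put
$$\boldsymbol\eta=\mathbf P\mathbf X,\qquad \sigma_i^2=1-L_{ii}.$$

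The principal factor approximation of Fan et al. (2012) treats the $X_i$, inside averages, as conditionally independent $\mathcal N(\eta_i,\sigma_i^2)$ variables. We measure its error by
$$\Delta_m=\sup\ \mathbb E\Big|\frac1m\sum_{i=1}^m\Big\{f_i(X_i,\eta_i)-\int f_i(\eta_i+\sigma_iy,\eta_i)\phi(y)\,dy\Big\}\Big|,$$
where the supremum is over all 1-Lipschitz functions $f_1,\dots,f_m:\mathbb R^2\to[-1,1]$.

**Theorem 2.1.**

1. *If $m^{-2}\|\mathbf A\|_1=O(m^{-\delta})$ for some $\delta>0$ and $\ln k=o(\ln m)$, then $\Delta_m\to0$.*
2. *For each $\varepsilon>0$ there is an integer $k_\varepsilon$ with the following property. Every correlation matrix $\mathbf R$, of any size, has a spectral truncation of rank at most $k_\varepsilon$ such that $\Delta_m\le\varepsilon$ for all pairwise Normal $\mathbf X$ with correlation matrix $\mathbf R$.*

The theorem does not say that the factors are jointly Normal. It says that the residuals behave like independent Normal noise.

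Suppose that the $i$th null is rejected when $z_i\in\mathcal R$, where $\mathcal R$ is a half-line or the complement of an interval. This covers the usual tests of point, one-sided and bounded nulls. Let $q_i=\int1_{\mathcal R}(\mu_i+\eta_i+\sigma_iy)\phi(y)\,dy$.

**Corollary 2.1.** *Both $\mathbb E|R_m-\sum_iq_i|$ and $\mathbb E|V_m-\sum_{i\in I_{0,m}}q_i|$ are at most $6m\sqrt{\Delta_m}$. Hence, if $\Delta_m\to0$ and $\mathbb P(R_m\ge cm)\to1$ for some $c>0$, then*
$$\mathrm{FDP}_m-\frac{\sum_{i\in I_{0,m}}q_i}{\sum_{i}q_i}\to0\quad\text{in probability.}$$

### 2.3 Adaptive single-step testing and the admissible number of factors

Consider the point null $\mu_i=0$, and let $\mathbf L$ be known. The factor-adjusted statistics and p-values are $\mathbf y=\mathbf z-\mathbf P\mathbf z$ and $p_i=2\Phi(-|y_i|/\sigma_i)$. Following Jin (2008) and Chen (2014), let $\hat\pi_{0,m}$ be
$$\frac1m\sum_{i=1}^m\int_0^1\exp(t_m^2s^2\sigma_i^2/2)\cos(t_msy_i)\,ds,$$
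truncated to $[0,1]$. Let $R_m(\tau)$ and $V_m(\tau)$ count all p-values, respectively all null p-values, that are at most $\tau$. The adaptive MTP rejects when $p_i\le\hat\tau$, where
$$\hat\tau=\sup\{\tau\in[0,1]:\hat\pi_{0,m}\tau\le\alpha m^{-1}R_m(\tau)\}.\tag{2.1}$$

**Corollary 2.2.** *Assume that $\Delta_m\to0$, that $|\mathbf P\boldsymbol\mu|^2=o(m)$, and that the $\sigma_i$ and the nonzero $|\mu_i|$ are bounded away from zero. If $t_m\to\infty$ slowly enough, then $\hat\pi_{0,m}-\pi_{0,m}\to0$ in probability. If also $\mathbb P(R_m(\hat\tau)\ge cm)\to1$ for some $c>0$, then*
$$\mathrm{FDP}_m-\min\{\alpha,\pi_{0,m}\}\to0\quad\text{in probability,}$$
*and so the FDP consistently estimates the FDR.*

The condition on $\mathbf P\boldsymbol\mu$ keeps the signals from being confounded with the factors. The next result shows that the range of $k$ in Theorem 2.1 is exact.

**Theorem 2.2.** *Fix $c>0$ and $\alpha\in(0,1)$. For all large $m$ there is a pairwise Normal $\mathbf X$ with $\mathbf R=\mathbf L+\mathbf I/2$ and $\operatorname{rank}\mathbf L\le m^{c}$ such that $\liminf\Delta_m>0$. When $\boldsymbol\mu=\mathbf 0$, the MTP (2.1), with any estimator $\hat\pi_{0,m}\in[0,1]$, rejects a non-vanishing fraction of the hypotheses with probability tending to one. In particular, its FDR tends to one.*

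## 3 Consistent proportion estimation under a common correlation

Fix known constants $\rho\in(0,1)$ and $u>0$, and any $\delta\in(0,1]$. We consider the point null and assume
$$m^{-2}\sum_{i,j}|\rho_{ij}-\rho|\le m^{-\delta},\qquad \mu_i=0\ \text{ or }\ |\mu_i|\ge u\quad\text{for each }i.\tag{3.1}$$
The excluded case $\rho=0$ is weak dependence. Put
$$\gamma=\frac{2\rho(1-\rho)}{1+\rho},\qquad \vartheta^{*}=\frac{u^2}{8\gamma}=\frac{(1+\rho)u^2}{16\rho(1-\rho)}.$$

### 3.1 Construction of the estimator

Differences remove a common factor. When $\pi_{1,m}$ is small, a fraction of about $2\pi_{1,m}$ of the differences $\mu_i-\mu_j$ is nonzero. We therefore take
$$\hat\pi_{1,m}=\frac12\Big\{1-\frac1{m^2}\sum_{i,j}K(z_i-z_j)\Big\}.\tag{3.2}$$

For a tuning constant $\epsilon\in(0,1/5)$, define
$$N=\frac2\pi(1-\epsilon)^3\vartheta^{*}\ell,\qquad u_0=(1-\epsilon)u,\qquad t_\xi=\frac{2N}{u_0}\sinh\xi,\qquad \Xi=\frac2{\sqrt\epsilon},$$
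and the matching function
$$K(x)=\int_{-\Xi}^{\Xi}\frac{\sin\{N(\xi+\sinh\xi\cosh\xi)\}}{\pi\xi}\exp\{(1-\rho)t_\xi^2-\epsilon N\xi^2\}\cos(t_\xi x)\,d\xi.\tag{3.3}$$
Like the kernel of Jin (2008), it undoes the Normal noise in the Fourier domain. Its nonlinear phase also filters out the non-Normal fluctuations that pairwise Normality permits.

**Theorem 3.1.** *For all large $m$, uniformly over pairwise Normal $\mathbf X$ and means $\boldsymbol\mu$ satisfying (3.1), the estimator (3.2)–(3.3) obeys*
$$\mathbb E|\hat\pi_{1,m}-\pi_{1,m}|\le C\big\{\pi_{1,m}^2+\pi_{1,m}e^{-\epsilon\sqrt N}+(\ln m)^{-(1-5\epsilon)\vartheta^{*}}\big\}.$$
*Thus, for any $\vartheta<\vartheta^{*}$ and small enough $\epsilon$, we have $\hat\pi_{1,m}/\pi_{1,m}\to1$ in probability whenever $(\ln m)^{-\vartheta}\le\pi_{1,m}\to0$.*

The bound includes the case $\pi_{1,m}=0$, so it also yields a consistent test of $\boldsymbol\mu=\mathbf 0$ against these alternatives.

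### 3.2 The sparsest estimable proportion

Let $\mathcal E_m$ be the set of exchangeable pairwise Normal laws with correlation $\rho$. They satisfy the first condition in (3.1) for every $\delta\le1$. Let $\mathcal M_m(\vartheta)$ be the set of $\boldsymbol\mu\in\{0,u,2u\}^m$ with $1\le\pi_{1,m}(\ln m)^{\vartheta}\le7$.

**Theorem 3.2.** *Let $\vartheta>\vartheta^{*}$. There is $c>0$ such that, for all large $m$, every estimator $\tilde\pi$ satisfies*
$$\sup_{\mathbb P\in\mathcal E_m}\ \sup_{\boldsymbol\mu\in\mathcal M_m(\vartheta)}\mathbb P\big(|\tilde\pi/\pi_{1,m}-1|\ge1/4\big)\ge c.$$
*Also, for every test of $\boldsymbol\mu=\mathbf 0$ against $\boldsymbol\mu\in\mathcal M_m(\vartheta)$, the two worst-case error probabilities over $\mathcal E_m$ sum to at least $c$.*

So $\vartheta^{*}$ is the exact exponent, and it does not depend on the index $\delta$. For $\rho=1/2$ and $u=2$, the boundary is $(\ln m)^{-3/2}$. The exponent is smallest at $\rho=\sqrt2-1$, and it diverges as $\rho\to0$ or $\rho\to1$.

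The proof constructs noise that, with probability bounded away from zero, is a sample from a law with slightly lighter tails than the Normal law. The signals are hidden in the missing tail mass. The noise on the remaining event is chosen to make every pair exactly Normal.

The loss disappears if a little more is known about the joint law.

**Proposition 3.1.** *Assume (3.1), and that every four coordinates of $\mathbf X$ are jointly Normal. Use (3.2) with $K(x)=T^{-1}\int_0^Te^{(1-\rho)t^2}\cos(tx)\,dt$ and $T=(\ln m)^{1/4}$. Then $\hat\pi_{1,m}/\pi_{1,m}\to1$ in probability whenever $m^{-c}\le\pi_{1,m}\to0$ for some $c<\delta/2$.*

## 4 Discussion

For averages over a fixed fraction of the hypotheses, pairwise Normality supports the factor theory as long as there are $m^{o(1)}$ factors. For sparse signals, it is far weaker than joint Normality even with one factor.

Several points remain open. Theorem 2.1 gives no rate. The example in Theorem 2.2 concerns $\Delta_m$ and the adjusted p-values, so the conclusion of Corollary 2.1 on the unadjusted FDP might hold for more factors. Section 3 does not cover the boundary $\vartheta=\vartheta^{*}$, unequal loadings, unknown $\rho$, or composite nulls. Its results are asymptotic in $\ln\ln m$, and we make no claim about the performance of (3.3) at moderate $m$.

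## Appendix A: Proofs

### A.1 An auxiliary lemma

The following is a local form of the Phragmén–Lindelöf argument behind Hardy's theorem.

**Lemma A.1.** *Let $A,B>0$ and $\Gamma>\Gamma_0=\pi AB/(A+B)$. There is $\Lambda_1=\Lambda_1(A,B,\Gamma)$ with the following property. If $v$ is subharmonic on $\mathbb C$ and $v(\zeta^2)\le\min\{A(\Re\zeta)^2,B(\Im\zeta)^2\}$ for $|\zeta|^2\le D$, then*
$$v(w)\le\frac{\Gamma|\Im w|}{\ln(D/|w|)}\qquad\text{for }0<|w|\le De^{-\Lambda_1}.$$

*Proof.* By reflection it suffices to consider $w=re^{\iota\theta}$ with $0\le\theta\le\pi$. The hypothesis reads $v\le r\min\{A\cos^2(\theta/2),B\sin^2(\theta/2)\}$. Put $\Lambda=\ln(D/r)$ and $\theta_0=\pi A/(A+B)$, so that $B\theta_0=A(\pi-\theta_0)=\Gamma_0$.

For $s\in\{1,3/2\}$, consider the harmonic function
$$v_s(w)=\Im\frac{w}{\{\ln(D/w)+\iota\theta_0\}^{s}}=\frac{r\sin\big(\theta+s\arctan\frac{\theta-\theta_0}{\Lambda}\big)}{\{\Lambda^2+(\theta-\theta_0)^2\}^{s/2}}$$
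on the domain
$$\Omega=\{\Lambda>\Lambda_0,\ \ 2\theta_0/\Lambda<\theta<\pi-2(\pi-\theta_0)/\Lambda\}.$$
On the side $\theta=2\theta_0/\Lambda$ we have $v\le\Gamma_0\theta_0r\Lambda^{-2}$, and $v_s\sim(2-s)\theta_0r\Lambda^{-1-s}$ as $\Lambda\to\infty$. The same holds on the other side with $\pi-\theta_0$ in place of $\theta_0$.

Fix $\Gamma_1\in(\Gamma_0,\Gamma)$ and take $\Lambda_0$ large. Then $v\le\Gamma_1v_1$ on both sides. The argument of the sine increases with $\theta$ and lies in $(0,\pi)$ on both sides, so $v_s>0$ on $\overline\Omega\setminus\{0\}$. Hence $v\le Cv_{3/2}$ on the arc $\Lambda=\Lambda_0$, with $C$ independent of $D$. At the origin, $\limsup v\le0$. The maximum principle gives
$$v\le\Gamma_1v_1+Cv_{3/2}\quad\text{on }\Omega.$$

Next, $\sin(\theta+x)\le\sin\theta+\sin x\cos\theta$, and $(\theta-\theta_0)\cos\theta$ is positive only between $\theta_0$ and $\pi/2$. So $v_s\le(1+C/\Lambda)\Lambda^{-s}\Im w$, which proves the claim in $\Omega$.

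For $\theta\le2\theta_0/\Lambda$, the hypothesis directly gives $v\le\frac B2\tan(\theta/2)\,\Im w\le\Gamma_0\Im w/\Lambda$. Angles near $\pi$ are treated in the same way. ∎

We apply the lemma to a random probability measure with moment generating function $M$. Put
$$F(\zeta)=e^{-(1-\rho)\zeta^2}M(\zeta)M(-\zeta).$$
Suppose that, for $\zeta=x+\iota y$ with $|\zeta|^2\le D$,
$$\mathbb E|M(\zeta)|^2\le2e^{x^2-y^2+\rho|\zeta|^2},\qquad \mathbb E[M(x)M(-x)]\le2e^{(1-\rho)x^2}.\tag{A.1}$$
The Cauchy–Schwarz inequality and the bound $|M(\zeta)|\le M(x)$ then give
$$\mathbb E|F(\zeta)|\le2\exp\min\{2\rho x^2,(1-\rho)y^2\}.\tag{A.2}$$
Since $F$ is even and entire, $\ln(\mathbb E|F(\zeta)|/2)$ is a subharmonic function of $\zeta^2$. For $A=2\rho$ and $B=1-\rho$ we have $\Gamma_0=\pi\gamma$.

### A.2 Proof of Theorem 2.1

Regard a random vector as a single random variable by choosing its index uniformly at random. Write $\bar{\mathbb E}$ and $\|\cdot\|_{L^p}$ for the resulting mean and norms. Products of vectors are entrywise.

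Let $\psi_n$ be the orthonormal Hermite polynomials and put $\boldsymbol\psi_n=(\psi_n(X_i))_{i\le m}$. Pairwise Normality gives
$$\mathbb E[\boldsymbol\psi_n\boldsymbol\psi_{n'}^\top]=1_{\{n=n'\}}\mathbf R^{\circ n}.$$
Let $\mathbf P_n$ project onto the range of $\mathbf L^{\circ n}$, whose dimension is at most $k^n$. Note that $\mathbf P_1\boldsymbol\psi_1=\boldsymbol\eta$.

Let $m\,e(d)$ be the sum of the $d$ largest singular values of $\mathbf A$. Such sums do not increase under entrywise multiplication by a positive semidefinite matrix with diagonal at most one (Ando et al., 1987). Since
$$\mathbf R^{\circ n}-\mathbf L^{\circ n}=\mathbf A\circ\sum_{j<n}\mathbf R^{\circ j}\circ\mathbf L^{\circ(n-1-j)},$$
every contraction $\mathbf B$ of rank at most $d$ satisfies
$$|\operatorname{tr}\{\mathbf B(\mathbf R^{\circ n}-\mathbf L^{\circ n})\}|\le mn\,e(d).\tag{A.3}$$

Suppose that a random vector $\mathbf v$ takes values in a nonrandom subspace of dimension $d$, with projection $\boldsymbol\Pi$. Apply (A.3) to $\mathbf B=(\mathbf I-\mathbf P_n)\boldsymbol\Pi(\mathbf I-\mathbf P_n)$ to get
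$$|\bar{\mathbb E}[\mathbf v(\boldsymbol\psi_n-\mathbf P_n\boldsymbol\psi_n)]|\le\|\mathbf v\|_{L^2}\sqrt{n\,e(d)}.\tag{A.4}$$
For nonrandom $\mathbf c\in[-1,1]^m$, apply it to $\mathbf B=\mathbf P_n\operatorname{diag}(\mathbf c)\mathbf P_n$ to get
$$\Big|\bar{\mathbb E}[\mathbf c\,(\mathbf P_n\boldsymbol\psi_n)(\mathbf P_{n'}\boldsymbol\psi_{n'})]-1_{\{n=n'\}}\frac1m\sum_ic_iL_{ii}^n\Big|\le n\,e(k^n).\tag{A.5}$$

**Part I.** We construct $\mathbf a_0=\mathbf 1,\mathbf a_1,\mathbf a_2,\dots$ such that, for each fixed $n$:

* (i) $\|\mathbf a_n-\mathbf P_n\boldsymbol\psi_n\|_{L^2}\to0$.
* (ii) Every moment of $\mathbf a_n$ stays bounded.
* (iii) $\bar{\mathbb E}[\chi\,\mathbf c\,q(\mathbf a_1,\mathbf a_2,\dots)(\boldsymbol\psi_n-\mathbf a_n)]\to0$ for each monomial $q$, all random scalars $|\chi|\le1$, and all nonrandom $\mathbf c\in[-1,1]^m$.

*Assertion 1.* As $|A_{ij}|\le2$, comparison with the Frobenius norm gives $e(d)\le C\sqrt d\,m^{-\delta/2}$. Let $J_n=\{i:(\mathbf P_n)_{ii}\le k^nm^{-1}\ln m\}$, whose complement has at most $m/\ln m$ elements. Set $\mathbf a_n=1_{J_n}\mathbf P_n\boldsymbol\psi_n$. Then (i) follows from (A.5).

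Since $a_{n,i}^2\le k^n(\ln m)\,m^{-1}|\boldsymbol\psi_n|^2$, each moment of $\mathbf a_n$ is at most $m^{o(1)}$. Each monomial in the $\mathbf a_n$, multiplied by $\chi\mathbf c$, lies in a nonrandom subspace of dimension $k^{O(1)}=m^{o(1)}$. For even $p$, (A.4) with $\mathbf v=\mathbf a_n^{p-1}$ therefore gives
$$\|\mathbf a_n\|_{L^p}^p=\bar{\mathbb E}[\mathbf a_n^{p-1}\boldsymbol\psi_n]+o(1)\le\|\mathbf a_n\|_{L^p}^{p-1}\|\psi_n(Z)\|_{L^p}+o(1).$$
This proves (ii). Property (iii) follows from (A.4), (i) and (ii).

*Assertion 2.* We use a pigeonhole step, as in spectral proofs of the regularity lemma (Szegedy, 2011). Given $j\ge1$, put $k_0=j$ and $k_{s+1}=k_s+2(3k_s)^{k_s}$. If the assertion fails for some $\varepsilon$, choose a matrix $\mathbf R$ that violates it with $k_\varepsilon=k_j$.

The eigenvalues of $\mathbf R$ sum to $m$. So for some $k=k_s$ with $s<j$, the spectral truncation at $k$ has $e(2(3k)^k)\le1/j$. Choose $\mathbf X$ with $\Delta_m>\varepsilon$ for this truncation. In this case, limits are taken as $j\to\infty$.

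Write $L_{il}=\langle b_i,b_l\rangle$ with $b_i$ in the unit ball of $\mathbb R^k$. Partition the indices into at most $(3k)^k$ groups within which $|b_i-b_l|\le2/k$. Let $\mathbf Q$ average within groups, and set $\mathbf a_n=\mathbf Q\boldsymbol\psi_n$. Jensen's inequality gives (ii). For $k\ge n$, (A.3) with $\mathbf B=(\mathbf Q-\mathbf P_n)^2$ gives
$$\|\mathbf a_n-\mathbf P_n\boldsymbol\psi_n\|_{L^2}^2\le m^{-1}\operatorname{tr}\{(\mathbf I-\mathbf Q)\mathbf L^{\circ n}\}+n/j\le2n/k+n/j,$$
which is (i). Monomials in the $\mathbf a_n$ are constant on groups, so (A.4) gives (iii).

**Part II.** We show that $\Delta_m\to0$ in both cases. Take any sequence of choices of $f_1,\dots,f_m$, and let $\chi=\pm1$ be the sign of the sum in the definition of $\Delta_m$. The admissible functions form a compact metrizable space under locally uniform convergence. So every subsequence has a further subsequence along which
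$$(\chi,f_i,L_{ii},X_i,a_{1,i},a_{2,i},\dots)\to(\chi,f,\varrho,X,a_1,a_2,\dots)$$
in law, with $i$ uniform. By (i)–(iii) and (A.5), for every continuous function $c$ and polynomial $q$,
$$\mathbb E[c(\chi,f,\varrho)\,q(a_1,a_2,\dots)\{\psi_n(X)-a_n\}]=0,\qquad \mathbb E[a_na_{n'}\mid\varrho]=1_{\{n=n'\}}\varrho^n.\tag{A.6}$$

Define a linear map $T$ on polynomials by $T\psi_n=a_n$. For even $p$, (A.6) gives $\mathbb E(Tg)^p=\mathbb E[(Tg)^{p-1}g(X)]$, so $\|Tg\|_{L^p}\le\|g(X)\|_{L^p}$. Polynomials are dense in $L^p(\phi)$. Thus $T$ extends to a contraction on each of these spaces and, letting $p\to\infty$, maps bounded functions to bounded variables.

By Hölder's inequality, the first identity in (A.6) extends to
$$\mathbb E[c(\chi,f,\varrho)\,Tg_1\cdots Tg_r\,\{g(X)-Tg\}]=0$$
for bounded $g,g_1,\dots,g_r$. Let $\mathcal G$ be generated by $\chi,f,\varrho$ and all such $Tg$. The monotone class theorem gives $Tg=\mathbb E[g(X)\mid\mathcal G]$. So the conditional law $\nu$ of $X$ given $\mathcal G$ satisfies $\int\psi_n\,d\nu=a_n$.

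By (A.6), $\mathbb E[\nu\otimes\nu\mid\varrho]$ has the moments of the standard bivariate Normal law with correlation $\varrho$, and therefore equals it. It follows that $\nu=\mathcal N(a_1,1-\varrho)$ almost surely. This step is the theorem of Zheng and Zhou (2026), and it can be recovered as follows. Given $\varrho$, (A.1) holds for all $D$ with $\rho=\varrho$. Lemma A.1 with $A=2$, $B=1$ and $D\to\infty$ gives $\mathbb E[|F|\mid\varrho]\le2$ on $\mathbb C$. Cauchy's estimates then give $F\equiv1$, and Cramér's decomposition theorem shows that $\nu$ is Normal with variance $1-\varrho$.

Consequently,
$$\mathbb E\Big[\chi\Big\{f(X,a_1)-\int f(a_1+\sqrt{1-\varrho}\,y,a_1)\phi(y)\,dy\Big\}\Big]=0.$$
By (i) with $n=1$, the left side is the limit of the expectation in the definition of $\Delta_m$. Hence $\Delta_m\to0$. This proves assertion 1 and gives the contradiction that proves assertion 2. ∎

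### A.3 Proofs of Corollaries 2.1 and 2.2

For $\varepsilon\in(0,1]$, choose $\varepsilon^{-1}$-Lipschitz functions $0\le f^-\le1_{\mathcal R}\le f^+\le1$ that differ only within distance $\varepsilon$ of the boundary of $\mathcal R$. Then $\mathbb E(f^+-f^-)(z_i)\le4\varepsilon$. Apply the definition of $\Delta_m$ to $\varepsilon f^\pm(\mu_i+\cdot)$, using the zero function at omitted indices. Each expectation in Corollary 2.1 is then at most $m(4\varepsilon+2\Delta_m/\varepsilon)$. Taking $\varepsilon=\sqrt{\Delta_m}$ proves the bound, which is trivial if $\Delta_m>1$.

For Corollary 2.2, note that $y_i=\mu_i+X_i-\eta_i-(\mathbf P\boldsymbol\mu)_i$. So for 1-Lipschitz functions $g_i$ bounded by one,
$$\mathbb E\Big|\frac1m\sum_i\{g_i(y_i)-\mathbb Eg_i(\mu_i+\sigma_iZ)\}\Big|\le\Delta_m+m^{-1/2}|\mathbf P\boldsymbol\mu|=:\Delta_m'\to0.$$
The $i$th summand of $\hat\pi_{0,m}$, evaluated at $\mu_i+\sigma_iZ$, has mean $\operatorname{sinc}(t_m\mu_i)$. Hence
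$$\mathbb E|\hat\pi_{0,m}-\pi_{0,m}|\le t_me^{t_m^2/2}\Delta_m'+C/t_m,$$
which vanishes when $t_m$ grows slowly.

Lipschitz approximation of indicators also gives $m^{-1}V_m(\tau)-\pi_{0,m}\tau\to0$ in probability. By monotonicity this is uniform in $\tau$. Finally, $R_m$ is nondecreasing and right-continuous, so (2.1) gives $\hat\pi_{0,m}\hat\tau=\min\{\alpha,\hat\pi_{0,m}\}\,m^{-1}R_m(\hat\tau)$. Dividing by $m^{-1}R_m(\hat\tau)\ge c$ completes the proof. ∎

### A.4 Proof of Theorem 2.2

Fix an integer $d>\max\{1,1/c\}$. Put $b=1/(2d+2)$ and $v=1_{[0,b]}-1_{[1,1+b]}$. For $T\ge d+2$, define
$$p(x,w_1,\dots,w_d)=\phi_{1/2}\Big(x-\sum_lw_l\Big)\prod_l\phi_{1/(2d)}(w_l)+c_de^{-(T-1)^2}v(T-x)\prod_lv(w_l).$$
Let $e=x-\sum_lw_l$. On the box where $T-x$ and all $w_l$ lie in $[0,b]$, the second term is positive and $e\ge T-1/2$. On the rest of its support, $0\le e\le T-1$. So $p\ge0$ for a small $c_d>0$ that does not depend on $T$.

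Integrating out any one variable removes the second term. Thus $p$ is a probability density whose proper marginals are those of its first term. Under $p$,
$$\mathbb P(e\ge T-1/2)\ge c_db^{d+1}e^{-(T-1)^2}.$$
Fix $T$ so large that this exceeds $2\tau_0/\alpha$, where $\tau_0=2\Phi(-\sqrt2(T-3/4))\le e^{-(T-3/4)^2}$.

Let $n=\lceil m^{1/d}\rceil$, and index the hypotheses by $m$ distinct elements $i=(i_1,\dots,i_d)$ of $\{1,\dots,n\}^d$. Take independent $W_{l,j}\sim\mathcal N(0,1/(2d))$ for $l\le d$ and $j\le n$. Given these, draw the $X_i$ independently from $p(x\mid W_{1,i_1},\dots,W_{d,i_d})$. Put $S_i=\sum_lW_{l,i_l}$, $e_i=X_i-S_i$ and $\mathbf L=\operatorname{cov}(\mathbf S)$. The rank of $\mathbf L$ is at most $dn\le m^c$.

Two distinct indices share $s\le d-1$ of the $W$'s. Given the shared ones, $X_i$ and $X_j$ are independent Normal variables, with mean the sum of the shared $W$'s and variance $1-s/(2d)$. Hence $\mathbf X$ is pairwise Normal and $\mathbf R=\mathbf L+\mathbf I/2$.

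The same conditioning shows that the $e_i$ are centered and uncorrelated, so $\mathbb E|\mathbf P\mathbf e|^2=O(n)=o(m)$. When $\boldsymbol\mu=\mathbf 0$, we have $\mathbf y=\mathbf e-\mathbf P\mathbf e$. All but a fraction $O(1/n)$ of the pairs $(e_i,e_j)$ are independent. Chebyshev's inequality therefore gives
$$m^{-1}R_m(\tau_0)\ge2\tau_0/\alpha-o_{\mathbb P}(1).$$
So $\hat\tau\ge\tau_0$ with probability tending to one, and every rejection is false. If $\Delta_m\to0$ along a subsequence, Section A.3 would give $m^{-1}R_m(\tau_0)\to\tau_0$ along it, a contradiction. ∎

### A.5 Proof of Theorem 3.1

**Part I: the noise.** Let $M(\zeta)=m^{-1}\sum_ie^{\zeta X_i}$ and define $F$ as in Section A.1. For $\zeta=x+\iota y$,
$$\mathbb E|M(\zeta)|^2=\frac1{m^2}\sum_{i,j}e^{x^2-y^2+\rho_{ij}|\zeta|^2},\qquad \mathbb E[M(x)M(-x)]=\frac1{m^2}\sum_{i,j}e^{(1-\rho_{ij})x^2}.$$
Take $D=(\delta/2)\ln m$. Convexity gives $e^{sD}\le1+se^{2D}$ for $s\in[0,2]$, so (3.1) implies (A.1). Since $\ln D\sim\ell$, Lemma A.1 and (A.2) give, for large $m$,
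$$\mathbb E|F(\zeta)|\le2e^{\kappa|\Im\zeta^2|}\quad\text{for }|\zeta|\le\ell^2,\qquad\kappa=\frac{\pi\gamma}{(1-\epsilon)\ell}=\frac{u_0^2}{4N}.\tag{A.7}$$

Next put $\bar c=m^{-1}\sum_je^{\iota t\mu_j}$ and $c_j=e^{\iota t\mu_j}-\bar c$. Because $\sum_jc_j=0$,
$$\mathbb E\Big|\frac1m\sum_je^{\iota tz_j}-\bar cM(\iota t)\Big|^2=\frac1{m^2}\sum_{i,j}c_i\overline{c_j}\big\{e^{-(1-\rho_{ij})t^2}-e^{-(1-\rho)t^2}\big\}\le4t^2m^{-\delta}.$$
In (3.3) we have $t_\xi=O(\ell)$. It follows that
$$\mathbb E\Big|\frac1{m^2}\sum_{i,j}\{K(z_i-z_j)-\Psi(\mu_i-\mu_j)\}\Big|\le m^{-\delta/2+o(1)},\tag{A.8}$$
where $\Psi(su_0)=\{I(s)+I(-s)\}/2$ and
$$I(s)=\int_{-\Xi}^{\Xi}\frac{\sin\{N(\xi+\sinh\xi\cosh\xi-2s\sinh\xi)\}}{\pi\xi}\,e^{-\epsilon N\xi^2}F(\iota t_\xi)\,d\xi.$$

**Part II: the contour.** Define the entire function
$$E_s(\theta)=F(2Nu_0^{-1}\sin\theta)\exp\{N(2s\sin\theta-\theta-\sin\theta\cos\theta+\epsilon\theta^2)\}.$$
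Then $E_s(0)=1$, and the principal value of $\int_{-\iota\Xi}^{\iota\Xi}E_s(\theta)\theta^{-1}d\theta$ is $-\iota\pi I(s)$. For real $a_0\ne0$, let $\mathcal L$ be the polygonal path through $-\iota\Xi$, $a_0-\iota\Xi$, $a_0+\iota\Xi$ and $\iota\Xi$. Cauchy's theorem gives
$$I(s)=\operatorname{sgn}(a_0)-\frac1{\iota\pi}\int_{\mathcal L}E_s(\theta)\frac{d\theta}{\theta}.$$
By (A.7), $\mathbb E|E_s(a+\iota\xi)|\le2e^{N\varphi}$ for $|a|\le\pi/2$ and $|\xi|\le\Xi$, where
$$\varphi=2s\sin a\cosh\xi-a-\tfrac12\sin2a\cosh2\xi+\tfrac12|\sin2a\sinh2\xi|+\epsilon(a^2-\xi^2).$$

For $s=0$, take $a_0=\pi/2$. On $\mathcal L$ we have $\varphi\le-a+\epsilon(a^2-\xi^2)$. This is at most $-(1-2\epsilon)\pi/2$ on the vertical segment and at most $-3$ on the horizontal ones. Hence
$$\mathbb E|\Psi(0)-1|\le Ce^{-(1-2\epsilon)\pi N/2}\le C(\ln m)^{-(1-5\epsilon)\vartheta^{*}}.$$

For general $s$, take $|a_0|=N^{-1/2}$ with $(s-1)a_0\le0$. On $\mathcal L$,
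$$\varphi\le-|s-1||a|+C|a\xi|+Ca^2-\epsilon\xi^2\le-|s-1||a|+C/N-\epsilon\xi^2/2.$$
Since $|\theta|\ge N^{-1/2}$ there,
$$\mathbb E|I(s)-\operatorname{sgn}(a_0)|\le C\big(e^{-\sqrt N|s-1|}+e^{-2N}\big).$$
Thus $\mathbb E|\Psi(\mu)|\le C$ for all $\mu$. If $|\mu|\ge u$, then $|s|\ge1+\epsilon$ and the signs for $s$ and $-s$ cancel. So in that case $\mathbb E|\Psi(\mu)|\le Ce^{-\epsilon\sqrt N}$.

Split the pairs in (A.8) into those with two, one and no true nulls. Their fractions are $(1-\pi_{1,m})^2$, $2\pi_{1,m}(1-\pi_{1,m})$ and $\pi_{1,m}^2$. The three bounds on $\Psi$ give the theorem. ∎

### A.6 Three lemmas for the lower bound

The first lemma gives a function $h$ such that $\phi h$ has lighter tails than $\phi$, while its Fourier transform keeps Normal decay beyond frequency $\sqrt{\ln m}$. It is a multiplier in the spirit of Beurling and Malliavin (1962), obtained from a subharmonic function by Hörmander's method.

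**Lemma A.2.** *Fix $b>0$ and $\epsilon\in(0,1/20)$, and put $Y=(\ln m)^{1/2+\epsilon}$. For large $m$ there is an entire function $h$, with $|h(\zeta)|\le Ce^{C|\zeta|^2/\ell}$ and $h\to1$ locally uniformly, such that*
$$0\le h(x)\le C\min\{1,(\ln m)^{(1+6\epsilon)b^2/4}e^{-b|x|}\}\quad\text{for }x\in\mathbb R,\tag{A.9}$$
*and, for each fixed real $d$,*
$$|\mathbb Eh(\zeta+d+Z)|\le C(1+|\zeta|^2/\ell)^{-1}\quad\text{if }|\Im\zeta|\le3Y\text{ and }|\Im\zeta^2|\le\ell.\tag{A.10}$$

*Proof.* **Part I: a building block.** The map $w=\sin^2\theta$ sends the half-strip $\{0<\Re\theta<\pi/2,\ \Im\theta>0\}$ conformally onto the upper half-plane. Define
$$U(w)=\Re(\theta+\sin\theta\cos\theta-2\sin\theta)$$
there, and extend it by continuity and by $U(\bar w)=U(w)$.

In the upper half-plane, $\partial_xU-\iota\partial_yU=-\tan(\theta/2)$. So $\partial_yU\ge0$ there, and $U$ is subharmonic on $\mathbb C$. As $\Re\cos\theta\ge0$, we also have $|\nabla U(w)|\le\min\{1,|w|^{1/2}\}$.

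On the negative axis $U=0$. On the positive axis $U(x)\le\min\{0,\pi/2-2\sqrt x\}$, with $U(x)=\pi/2-2\sqrt x$ for $x\ge1$. Integration by parts gives
$$\int_0^\infty\frac{U(x)}{x^2}\,dx=-2\int_0^{\pi/2}\tan\frac\theta2\cot\theta\,d\theta-2=-\pi.$$

**Part II: the weight.** Put $a=(1-\epsilon)\pi/2$, $r_1=e^{(1+3\epsilon)\ell}$ and
$$\kappa(r)=\frac{a}{(1+4\epsilon)\ell-\ln r},\qquad1\le r\le r_1.$$
Then $1/\ell\le\kappa\le C/\ell$ and $r\kappa'(r)=\kappa(r)^2/a$. With $r_0=\{b/(2\kappa(1))\}^2$, define
$$V(w)=\kappa(1)r_0U(w/r_0)+\int_1^{r_1}rU(-w/r)\kappa'(r)\,dr.$$
This function is subharmonic, $C/\ell$-Lipschitz, and zero at the origin. For real $x$,
$$V(x^2)\le\min\Big\{0,\frac{\pi b^2}{8\kappa(1)}-b|x|\Big\},\qquad\frac{\pi b^2}{8\kappa(1)}\le(1+6\epsilon)\frac{b^2\ell}4.\tag{A.11}$$

Let $\ell\le s\le9Y^2$. Uniformly in $s$, we have $\kappa(s/x)/\kappa(s)\to1$ for $x$ in compact subsets of $(0,\infty)$. Since $U\le0$ on the real axis,
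$$V(-s)=\frac sa\int_{s/r_1}^{s}\kappa(s/x)^2\frac{U(x)}{x^2}\,dx\le-\Big\{\frac2{1-\epsilon}-o(1)\Big\}\kappa(s)^2s.$$
For $|w|\le2s$, the bound on $\nabla U$ gives
$$|\nabla V(w)|\le\kappa(s)+\int_s^{r_1}\sqrt{2s/r}\,\kappa'(r)\,dr=\kappa(s)+O(\ell^{-2}).$$

Put $\tilde V(w)=V(w)+\epsilon|\Im w|/(4\ell)$. We claim that, for some fixed $\theta_1\in(0,1/2)$,
$$\tilde V((x+\iota y)^2)\le C+\theta_1x^2\quad\text{for }|y|\le3Y.\tag{A.12}$$
If $|y|\le\max\{|x|,\sqrt\ell\}$, the Lipschitz bound suffices. Otherwise, compare with the point $-y^2$ and write $\kappa=\kappa(y^2)$. The left side of (A.12) is at most
$$-\Big\{\frac2{1-\epsilon}-o(1)\Big\}\kappa^2y^2+\Big\{1+\frac\epsilon4+o(1)\Big\}\kappa\,(x^2+2|xy|).$$
Maximizing over $\kappa|y|$ bounds this by $\{(1+\epsilon/4)^2(1-\epsilon)/2+o(1)\}x^2$. This proves (A.12).

**Part III: the entire function.** We use Theorem 4.4.2 of Hörmander (1990). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g_0|^2e^{-\varphi}<\infty$, then $\bar\partial g=g_0$ has a solution with
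$$\int|g|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int|g_0|^2e^{-\varphi}.$$
Take $\varphi(w)=V(\ell w)$ and $g_0=w^{-1}\bar\partial\chi$, where $\chi$ is a fixed smooth, compactly supported function equal to one near the origin. Then $f=\chi-wg$ is entire and $f(0)=1$. As $\varphi$ is $C$-Lipschitz, the mean value inequality on unit discs gives $|f(w)|^2\le C(1+|w|)^6e^{\varphi(w)}$.

Set
$$h(\zeta)=f(w)\overline{f(\bar w)}\operatorname{sinc}^8(\epsilon w/32),\qquad w=\zeta^2/\ell.$$
Then $h(0)=1$, $h\ge0$ on $\mathbb R$, and
$$|h(\zeta)|\le C(1+|\zeta|^2/\ell)^{-2}e^{\tilde V(\zeta^2)}.$$
With (A.11), this gives (A.9). It also bounds $h$ on $|\zeta|\le\sqrt\ell$, so $h\to1$ locally uniformly by the Schwarz lemma.

Finally, let $\zeta=x+\iota y$ be as in (A.10), and let $\zeta_0$ be whichever of $x$ and $\iota y$ has the larger modulus. For real $t$,
$$|(\zeta+t)^2-(\zeta_0+t)^2|\le2\ell+2\sqrt\ell\,|t|.$$
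So (A.11) or (A.12), with the Lipschitz bound, gives $\tilde V((\zeta+t)^2)\le C+C|t|+\theta_1t^2$. Also $1+|\zeta|^2/\ell\le2(1+t^2)(1+|\zeta+t|^2/\ell)$. Taking $t=d+Z$ and using $\theta_1<1/2$ proves (A.10). ∎

For a bounded integrable real function $g$, write
$$[g](x)=\int g(s+x/2)g(s-x/2)\,ds.$$
Let $\mathcal C$ be the cone of finite sums of $[g]$ with $g\ge0$. It is closed under convolution, because $[g*g']=[g]*[g']$.

Write $[g]\preceq\phi_s$ if, for some $p>0$ not depending on $m$ and all large $m$,
$$(1+r)\phi_s-p[g]\in\mathcal C\quad\text{for a function }r\text{ with }\sup|r|=o(m^{-2}).$$

**Lemma A.3.** *Let $\beta>0$ and $\vartheta>\beta^2/8$. There are functions $f=f_m$ on $\mathbb R$, with $0\le f\le C$ and $f\to1$ locally uniformly, such that*
$$\sup_xe^{\beta|x|/2}f(x)=o\big((\ln m)^{\vartheta/2}\big)$$
*and $[\phi f(\cdot+d)]\preceq\phi_2$ for each fixed real $d$.*

*Proof.* Let $h$ be given by Lemma A.2, with $b$ and $\epsilon$ to be chosen. Put $g=\phi h(\cdot+d)$. Its moment generating function is $e^{\zeta^2/2}H(\zeta)$, where $H(\zeta)=\mathbb Eh(\zeta+d+Z)$.

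Define the entire function $W$ by $W(\zeta^2)=H(\zeta)H(-\zeta)$. It is real on the real axis. Since $g\le C\phi$, we have $|W(\zeta^2)|\le Ce^{(\Im\zeta)^2}$.

**Part I: a Wiener–Hopf factorization.** By (A.10) and Cauchy's estimate on discs of radius $\ell$,
$$|W(w)|+\ell|W'(w)|\le C(1+|w|/\ell)^{-2}\quad\text{for real }w\ge-4Y^2.$$
Choose a smooth cutoff $\chi$ equal to zero below $-4Y^2$ and to one above $-2Y^2$, with $|\chi'|\le1/\ell$. For a small constant $p>0$, put
$$v=\chi\ln(1-pW),\qquad S(w)=\frac1{2\pi\iota}\int_{\mathbb R}\frac{v(s)}{s-w}\,ds.$$
In each half-plane, $S$ is a one-sided inverse Fourier integral of $\hat v$. Hence
$$|S|\le C\|\hat v\|_{L^1}\le C(\|v\|_{L^2}\|v'\|_{L^2})^{1/2}\le Cp.$$
Moreover, $S$ jumps by $v$ across the real axis, and $\overline{S(\bar w)}=-S(w)$.

Let $G=e^S$ above the real axis and $G=(1-pW)e^S$ below it. Then $G$ is analytic off $(-\infty,-2Y^2]$. With $G^*(w)=\overline{G(\bar w)}$, we have $GG^*=1-pW$. The functions $G_\pm=\{(1\mp\iota)G+(1\pm\iota)G^*\}/2$ satisfy $G_\pm^*=G_\pm$ and
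$$\tfrac12(G_+^2+G_-^2)+pW=1,\qquad|G_\pm(\zeta^2)-1|\le Cp\,e^{(\Im\zeta)^2}\quad\text{for }|\Im\zeta|\le Y.\tag{A.13}$$

**Part II: back to densities.** Let $T_1,T_2$ be independent $\mathcal N(0,1/8)$ variables, and define
$$g_\pm(x)=\phi_8(x)\,\mathbb E\big[G_\pm\big((x/8+\iota T_1)^2\big)1_{\{|T_1|\le Y\}}\big].$$
These functions are real. By (A.13), $0\le g_\pm\le2\phi_8$ for small $p$ and large $m$.

Put $\omega=Z/4+\iota(T_1+T_2)/2$ and $\zeta=x/16+\iota(T_1-T_2)/2$. They are independent, and the law of $\omega$ is rotation invariant. Since $\phi_8(s+x/2)\phi_8(s-x/2)=\phi_{16}(x)\phi_4(s)$,
$$\frac{[g_\pm](x)}{\phi_{16}(x)}=\mathbb E\big[G_\pm((\omega+\zeta)^2)\,G_\pm((\omega-\zeta)^2)\,1_{\{|T_1|,|T_2|\le Y\}}\big].$$
On the event $\{|\omega|\le Y/2,\ |\Im\zeta|\le Y/2\}$, the indicator is one, and the mean value property lets us replace $\omega$ by zero. The complementary event contributes $O(e^{-cY^2})$, by (A.13), the Cauchy–Schwarz inequality and $\mathbb Ee^{2T_1^2}<\infty$. Thus, uniformly in $x$,
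$$[g_\pm](x)/\phi_{16}(x)=\mathbb E\big[G_\pm(\zeta^2)^21_{\{|\Im\zeta|\le Y/2\}}\big]+O(e^{-cY^2}).$$

The moment generating function of $[g*\phi_7]$ is $e^{8\zeta^2}W(\zeta^2)$. Inverting it along the line $\Re\zeta=x/16$ gives $[g*\phi_7](x)/\phi_{16}(x)=\mathbb EW(\zeta^2)$. So (A.13) yields
$$\tfrac12[g_+]+\tfrac12[g_-]+p[g*\phi_7]=\phi_{16}\{1+O(e^{-cY^2})\},\tag{A.14}$$
and $e^{-cY^2}=o(m^{-2})$.

**Part III: reusing the extra variance.** Fix an integer $J\ge2$. Put $n=J+7$ and $k_j=[g^{*j}*\phi_{n-j}]$. For $0\le j<J$, convolve (A.14) with $[g^{*j}*\phi_{J-1-j}]$, where $\phi_0$ is the unit mass at zero. This function is at most $C\phi_{2J-2}$. Hence $k_j-pk_{j+1}\in\mathcal C$, up to an error $o(m^{-2})\phi_{2n}$. Multiplying by $p^j$ and summing gives
$$[g^{*J}*\phi_7]\preceq\phi_{2n}.$$

With $\bar Z$ the average of $Z_1,\dots,Z_n$, define
$$f(x)=\mathbb E\prod_{j=1}^Jh(x/\sqrt n+Z_j-\bar Z).$$
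Then $\sqrt n\,(g^{*J}*\phi_7)(\sqrt n\,x)=\phi(x)f(x+\sqrt n\,d)$. As $d$ was arbitrary, rescaling proves the last assertion of the lemma. Clearly $0\le f\le C$, and $f\to1$ locally uniformly by bounded convergence.

Choose $b=\beta\sqrt n/(2J)$. By (A.9),
$$e^{\beta|x|/2}f(x)\le C(\ln m)^{(1+6\epsilon)(n/J)\beta^2/16}.$$
For small $\epsilon$ and large $J$, the exponent is less than $\vartheta/2$. ∎

Now put $\lambda^2=(1-\rho^2)/(2\rho)$ and $c_\rho=(1+\rho)/(2\rho)$. For a function $f\ge0$ and $\eta\in\mathbb R$, let $\nu_{f,\eta}$ be the probability measure with density
$$C_f(\eta)^{-1}f\{(x-c_\rho\eta)/\lambda\}\,\phi_{1-\rho}(x-\eta),$$
where $C_f(\eta)$ is the normalizing constant. Define a measure on $\mathbb R^m$ by
$$\mathbb Q_f=\int C_f(\eta)^2\,\nu_{f,\eta}^{\otimes m}\,\phi_\rho(\eta)\,d\eta.$$

**Lemma A.4.** *If $f\ge0$ and $[\phi f]\preceq\phi_2$ with constant $p$, then for large $m$ some $\mathbb P_f\in\mathcal E_m$ satisfies $\mathbb P_f\ge(p/2)\mathbb Q_f$.*

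*Proof.* Consider the jointly Normal model $X_i=\eta+\sqrt{1-\rho}\,Z_i$ with $\eta\sim\mathcal N(0,\rho)$. Given $(X_1,X_2)=(x,y)$, the variable $c_\rho\eta$ is $\mathcal N((x+y)/2,\lambda^2/2)$. So, relative to the bivariate Normal law, each pair marginal of $\mathbb Q_f$ has density
$$\mathbb E\big[f(Z/\sqrt2+t/2)\,f(Z/\sqrt2-t/2)\big]=\frac{[\phi f](t)}{\phi_2(t)},\qquad t=\frac{x-y}\lambda.$$
Write $(1+r)\phi_2=p[\phi f]+\sum_j[\phi f_j]$ with $f_j\ge0$. Then $r$ is even, and $\mathbb Q=p\mathbb Q_f+\sum_j\mathbb Q_{f_j}$ has pair density $1+r(t)$.

It remains to cancel $r$. For each $\eta$, take the Hoeffding decomposition
$$r\{(x-y)/\lambda\}=r_0+r_1(x)+r_1(y)+r_2(x,y)$$
under two independent $\mathcal N(\eta,1-\rho)$ variables. Each term is at most $4\sup|r|$ in modulus. Reweight the jointly Normal model by
$$1-r_0-\sum_ir_1(X_i)-\sum_{i<j}r_2(X_i,X_j).$$
This weight is positive because $\sup|r|=o(m^{-2})$. The resulting measure $\mathbb Q'$ has pair density $1-r(t)$. So $\mathbb P_f=(\mathbb Q+\mathbb Q')/2$ is exchangeable and has exactly the bivariate Normal pair marginals. In particular, it is a probability measure. ∎

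### A.7 Proof of Theorem 3.2

Put $\beta=u\lambda/(1-\rho)$, so that $\beta^2/8=\vartheta^{*}$. Take $f$ from Lemma A.3, and let $q_0=2(\ln m)^{-\vartheta}$. For $0\le s\le C_1q_0$, with a constant $C_1$ fixed below, define
$$f_s(x)=f(x)+se^{\beta x-\beta^2/2}f(x-u/\lambda).$$

**Part I: each $f_s$ gives a noise law.** Let $g=\phi f$ and $\tilde g=\phi f(\cdot+\beta-u/\lambda)$. Then $\phi f_s=g+s\tilde g(\cdot-\beta)$. Put
$$e=\sqrt s\,\{\tilde g(\cdot-\beta/2)-g(\cdot+\beta/2)\}.$$
The map $[\,\cdot\,]$ is quadratic and translation invariant, so the cross terms cancel in
$$[\phi f_s]+[e]=(1+s)[g]+(s+s^2)[\tilde g].\tag{A.15}$$

The tail bound in Lemma A.3 gives $|e|\le\phi$ for large $m$. This is where $\vartheta>\vartheta^{*}$ is used. Therefore
$$\phi_2+[e]=\tfrac12[\phi+e]+\tfrac12[\phi-e]\in\mathcal C.$$
By Lemma A.3, for some $p>0$, both $p^{-1}\phi_2-[g]$ and $p^{-1}\phi_2-[\tilde g]$ lie in $\mathcal C$ up to errors $o(m^{-2})\phi_2$. By (A.15), the same is true of
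$$\{1+(1+s)^2/p\}\phi_2-[\phi f_s].$$
Thus $[\phi f_s]\preceq\phi_2$, uniformly in $s$. For $|\eta|\le1$ and large $m$, we have $C_{f_s}(\eta)\ge C_f(\eta)\ge1/2$. Lemma A.4 now gives laws $\mathbb P_s\in\mathcal E_m$ with
$$\mathbb P_s\ge c\int_{-1}^1\nu_{f_s,\eta}^{\otimes m}\,d\eta.\tag{A.16}$$

**Part II: signals look like noise.** Let $B_q$ put mass $q$ at $u$ and mass $1-q$ at zero. With $t=(x-c_\rho\eta)/\lambda$,
$$\frac{\phi_{1-\rho}(x-u-\eta)}{\phi_{1-\rho}(x-\eta)}=b(\eta)\,e^{\beta t-\beta^2/2},\qquad b(\eta)=\exp\Big\{\frac{u\eta}{2\rho}+\frac{\beta^2}2-\frac{u^2}{2(1-\rho)}\Big\}.$$
Hence we have the exact identity
$$\nu_{f,\eta}*B_q=\nu_{f_s,\eta},\qquad s=\frac{b(\eta)\,q}{1-q}.\tag{A.17}$$

Draw $(\eta,q)$ uniformly from $[-1,1]\times[q_0,2q_0]$, and then take $m$ independent draws from (A.17). Call the law of these draws $\mathbb M$. For a suitable $C_1$, the pair $(\eta,s)$ lies in $[-1,1]\times[0,C_1q_0]$ and has density at most $C/q_0$.

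Consider two scenarios:

* In the first, $\boldsymbol\mu=\mathbf 0$ and $\mathbf X\sim\mathbb P_s$ for some $s$.
* In the second, $\mathbf X\sim\mathbb P_0$, $q$ is uniform on $[q_0,2q_0]$, and the $\mu_i$ are drawn independently from $B_q$.

Take any test, possibly randomized. By (A.16) and the right side of (A.17), its probability of rejection under $\mathbb M$ is at most $C$ times its worst-case probability of rejection in the first scenario. By (A.16) and the left side of (A.17), its probability of acceptance under $\mathbb M$ is at most $C$ times its probability of acceptance in the second. So its two error probabilities sum to at least $1/C$.

In the second scenario, $\pi_{1,m}/q\to1$ in probability. Thus $\boldsymbol\mu\in\mathcal M_m(\vartheta)$ with probability tending to one, which proves the claim on tests.

For estimation, add to $\mathbf z$ an independent vector with independent $B_{q_0}$ entries. The proportion of nonzero means becomes $\{1+o_{\mathbb P}(1)\}q_0$ in the first scenario and $\{1+o_{\mathbb P}(1)\}(q+q_0)$ in the second. In both, the new mean vector lies in $\mathcal M_m(\vartheta)$ with probability tending to one.

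Apply $\tilde\pi$ to the new data, and reject when $\tilde\pi>1.4q_0$. Apart from events of vanishing probability, this test errs only if $|\tilde\pi/\pi_{1,m}-1|\ge1/4$. The lower bound for tests completes the proof. ∎

### A.8 Proof of Proposition 3.1

Any two differences $z_i-z_j$ are now bivariate Normal. The constant $\rho$ cancels from their covariances, whose absolute values therefore average at most $4m^{-\delta}$. For a bivariate Normal pair,
$$|\operatorname{cov}(\cos tY_1,\cos tY_2)|\le t^2|\operatorname{cov}(Y_1,Y_2)|,$$
as used by Chen (2014). Bounding the standard deviation and the bias separately gives, for $t\ge0$,
$$\mathbb E\Big|\frac1{m^2}\sum_{i,j}\big\{\cos t(z_i-z_j)-e^{-(1-\rho)t^2}\cos t(\mu_i-\mu_j)\big\}\Big|\le2tm^{-\delta/2}+t^2m^{-\delta}.$$
So $m^{-2}\sum_{i,j}K(z_i-z_j)$ is within $m^{-\delta/2+o(1)}$, in mean, of
$$\frac1{m^2}\sum_{i,j}\operatorname{sinc}\{T(\mu_i-\mu_j)\}=1-2\pi_{1,m}+O(\pi_{1,m}/T+\pi_{1,m}^2).$$
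The proposition follows. ∎
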